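\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\F{\mathcal{F}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\T{\mathcal{T}}
\def\g{{\rm grad}\,}
\def\dd{{\rm diag}}
\def\DD{{\rm Diag}}
\def\Tr{{\rm Tr}}

\begin{document}

\title{Rank growth in rank-adaptive feasible methods\\ for low-rank SDP problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank-adaptive feasible method solves a factorized semidefinite program (SDP) with few columns, and appends an eigenvector of the dual slack matrix whenever it stalls. Tang and Toh left open whether the number of columns can become large when the solution has small rank $r^*$. We answer this question for descent methods that add one column at a time.

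For the max-cut constraint $\dd(X)=e$ and any prescribed rank-one starting point, we construct a ball of cost matrices, of inverse polynomial radius, on which the solution is unique and has rank one. With tolerances below an inverse polynomial, the method nevertheless passes through every search rank up to the largest $d$ with $d(d+1)/2\le n+1$. For generic costs, exact inner solves and removal of redundant columns, this is within one of the largest possible value. The construction extends to general constraints under a nondegeneracy condition.

We also prove that, under global quadratic growth and with accurate inner solves, the rank is increased only $O(\kappa r^*)$ times, where $\kappa$ is a condition number. For smooth strongly convex problems without affine constraints, solved with small tolerances and exact line search along each new column, the worst case lies between $(1-o(1))\kappa r^*$ and $5\kappa r^*$. In particular, the rank can reach $n$ when $r^*=1$.
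\end{abstract}

\noindent{\bf keywords:} semidefinite programming, feasible method, Riemannian staircase, lower bound

\section{Introduction}

\subsection{Low rank SDP problem and rank-adaptive methods}
Let $\phi:\S^n\to\R$ be convex and continuously differentiable, and let $\A:\S^n\to\R^m$ be linear. We study the problem
\[
({\rm SDP})\qquad \min\{\phi(X):\ X\in\F\},\qquad \F:=\{X\in\S^n_+:\ \A(X)=b\},
\]
through its Burer--Monteiro factorization \cite{BM}
\[
\min\{f(R):=\phi(RR^\top):\ R\in\Omega_r\},\qquad \Omega_r:=\{R\in\R^{n\times r}:\ \A(RR^\top)=b\}.
\]
We call $r$ the search rank. If $\phi$ is linear and $\F$ is nonempty and compact, some solution has rank $r^*$ with $r^*(r^*+1)/2\le m$ \cite{Bar,Pat}. In applications $r^*$ is often far below this Barvinok--Pataki bound, but it is not known in advance.

Rank-adaptive methods, also called Riemannian staircase methods \cite{Bou,JBAS}, try to benefit from a small $r^*$ without knowing it. They descend on $\Omega_r$ until the gradient is small. If the dual slack matrix then has a negative eigenvalue, they escape by appending a corresponding eigenvector as a new column. Tang and Toh \cite{TT} extended this approach to general convex SDP problems and bounded its number of iterations. They report that the search rank usually stays within a small multiple of $r^*$. They also point out that their theory does not prevent it from growing to $n$ \cite[Section 3.4]{TT}. Since the search rank determines the memory and the cost of an iteration, we ask how large it can really become.

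\subsection{Landscape results and their limitation}
Much is known about a single fixed rank. For linear problems with smooth compact $\Omega_r$ and a generic cost, second order stationary points are optimal once $r(r+1)/2>m$ \cite{BVB}; see \cite{CM} for a smoothed version. Waldspurger and Waters \cite{WW} showed, under a condition on the constraints, that non-optimal second order points exist for a set of costs of positive measure when $r(r+1)/2+rr^*\le m$. For special max-cut costs, spurious local minima exist up to rank $n/2$ \cite{OSV}. Without affine constraints, Zhang \cite{RZ} proved that none exist if $\phi$ is twice differentiable with condition number $\kappa$ and $r>\frac14(\kappa-1)^2r^*$. This is sharp for $r^*=1$.

These counterexamples do not settle our question, because a rank-adaptive method never chooses a point of high rank freely. It reaches rank $r$ only after failing at every smaller rank, each time from a point inherited from the previous failure. Moreover, if the solution $X^*$ has rank one, then the segment from any iterate to $X^*$ is a descent path that needs only one more column. A lower bound must show that the method misses this path at every escape, for one and the same objective.

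\subsection{Rank growth for linear SDP problems}
Our main result, Theorem~\ref{thm:main}, provides such objectives. Its hypotheses are compactness, the linear independence constraint qualification (LICQ), and a nondegeneracy condition on the rank-one starting point and the intended solution. We verify them for the constraint $\dd(X)=e$, with costs of arbitrary sign. There the search rank reaches $\sqrt{2n}-r^*-O(1)$, although the solution is unique, strictly complementary and of rank $r^*$. This holds on a ball of costs of radius $n^{-c}$ and for all tolerances below $n^{-c}$, where $c$ is an absolute constant. It also holds for any inner solver that moves continuously inside a sublevel set, including one that follows negative curvature.

For $r^*=1$, the ranks at which the method gets stuck are all those satisfying the inequality of \cite{WW}. As in that work, we design the cost through its dual certificate. The new ingredient is a rescaling around the starting point. It turns the linear SDP into a low rank approximation problem in which the true solution is a flat direction. The Eckart--Young theorem then gives a barrier at every rank simultaneously.

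\subsection{Rank growth under quadratic growth}
We next determine what limits this behavior. Suppose that $\phi$ has quadratic growth on $\F$ with modulus $\alpha$, and that an escape along an eigenvalue $-\xi$ gains at least $\xi^2/(2\Lambda)$. Theorem~\ref{thm:upper} shows that there are at most $22(\Lambda/\alpha)r^*$ escapes, provided that the inner solves and rank reductions are accurate enough. In Zhang's setting, with exact line search in the escapes, the bound is $5\kappa r^*$. Thus the method stops long before the landscape is guaranteed to be benign. Theorem~\ref{thm:quad} gives a quadratic example with $(1-o(1))\kappa r^*$ escapes.

The upper bound is related to the analysis of greedy methods \cite{SGS,TZ}. For minimization under a rank constraint $r^*$, Axiotis and Sviridenko obtain accuracy $\epsilon$ with rank $O(\kappa r^*\log(1/\epsilon))$ by a greedy method \cite{AS1}, and with rank $O(r^*(\kappa+\log(1/\epsilon)))$ by adaptive regularization \cite{AS2}. Unlike them, we assume that the convex problem itself has a low rank solution. In return, our bound has no logarithmic factor, allows affine constraints, and needs no change in the method.

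\subsection{Organization of this paper}
Section~\ref{sec:alg} specifies the methods under study. Section~\ref{sec:lin} proves the lower bound for linear problems. Section~\ref{sec:qg} contains the upper bound and the matching example, and Section~\ref{sec:conc} concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e$ for the vector of ones and $e_i$ for a coordinate vector. For a subspace $V\subset\R^n$, $\S(V)$ is the space of symmetric matrices with range in $V$. A \emph{factor} is an element of some $\Omega_r$.

In Sections~\ref{sec:alg} and~\ref{sec:lin}, one number $\chi\ge\max\{n,2\}$ bounds all the data. There, $a=O(t)$ means that $\|a\|\le\chi^{c}t$ for an absolute constant $c$.

\section{Algorithm}\label{sec:alg}
For a factor $R$ with $X=RR^\top$, let $y$ minimize $\|(\nabla\phi(X)-\A^*(y))R\|$, and put
\[
S:=\nabla\phi(X)-\A^*(y),\qquad \xi:=-\lambda_{\min}(S).
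\]
Under LICQ, $\Omega_r$ is a manifold with normal space $\{\A^*(w)R:w\in\R^m\}$ at $R$. The matrix $SR$ is the tangential projection of $\nabla\phi(X)R$, and $\g f(R)=2SR$. The matrix $X$ is optimal exactly when $SR=0$ and $S\succeq0$. For every $X'\in\F$,
\begin{equation}\label{eq:slack}
\<\nabla\phi(X),X'-X\>=\<S,X'-X\>.
\end{equation}
To avoid dependence on one implementation, we list the properties that we use.

\begin{definition}\label{def:run}
A \emph{run} with constants $\beta\ge1$, $\Lambda>0$ and tolerances $\epsilon_g,\epsilon_h,\epsilon_r\ge0$ is a sequence of factors in which each step $R\to R^+$ has one of the following types.
\begin{itemize}
\item[(D)] \emph{Descent.} The number of columns is unchanged and $f(R^+)\le f(R)$. Either $\|R^+-R\|\le\beta\|\g f(R)\|$, or $R$ and $R^+$ are joined by a continuous path of factors on which $f\le f(R)$.
\item[(E)] \emph{Escape.} This requires $\|\g f(R)\|\le\epsilon_g$ and $\xi>\epsilon_h$. For some $t>0$ and some unit vector $h$ with $Sh=-\xi h$,
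\[
\|R^+-[R,th]\|\le(1-1/\beta)t,\qquad f(R^+)\le f(R)-\xi^2/(2\Lambda).
\]
\item[(R)] \emph{Reduction.} $R^+$ has $r'\ge1$ columns, fewer than $R$. For some orthogonal matrix $\Theta$,
\[
\|[R^+,0]-R\Theta\|\le\beta\Big(\sum_{i>r'}\sigma_i(R)^2\Big)^{1/2}.
\]
The increases of $f$ over all reductions sum to at most $\epsilon_r$.
\end{itemize}
A run may stop only at a factor with $\|\g f(R)\|\le\epsilon_g$ and $\xi\le\epsilon_h$.
\end{definition}

By the \emph{feasible method} we mean Algorithm 1 of \cite{TT}, without fixed block or vector variable, and with one new column per escape. We make the following choices, all of which are described there.
\begin{itemize}
\item The retraction is the metric projection onto $\Omega_r$. For $\dd(X)=e$ it normalizes the rows, as does the Newton retraction.
\item Gradient steps use a monotone line search.
\item An escape tries $t=1,\frac12,\frac14,\dots$ until $f$ decreases by at least $\xi t^2/2$.
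\item A reduction truncates singular values and then retracts.
\end{itemize}

\begin{assumption}\label{ass:licq}
The operator norm of $\A$ is at most $\chi$. Every factor satisfies $\|R\|\le\chi$ and $\|w\|\le\chi\|\A^*(w)R\|$ for all $w\in\R^m$.
\end{assumption}

This assumption holds for some $\chi$ whenever $\F$ is compact and LICQ holds everywhere.

\begin{proposition}\label{prop:run}
Suppose Assumption~\ref{ass:licq} holds. Suppose that the norm and the Lipschitz constant of $\nabla\phi$ on $\F$, and all gradient stepsizes, are at most $\chi$. Then the feasible method produces a run with $\beta,\Lambda=O(1)$.
\end{proposition}

\begin{proof}
Projection at most doubles the length of a step, which gives (D).

Suppose that a matrix $R'$, padded with zero columns, is within $\chi^{-c_1}$ of a factor, where $c_1$ is a large absolute constant. By Assumption~\ref{ass:licq}, the derivative of the constraint map near $R'$ has a right inverse of norm $O(1)$. The Gauss--Newton iteration therefore converges to a factor with as many columns as $R'$, at distance $O(\|\A(R'R'^\top)-b\|)$. If the discarded singular values have norm $\sigma\le\chi^{-c_1}$, this distance is $O(\sigma^2)$. Otherwise the projection moves by at most $2\chi=O(\sigma)$. This proves (R).

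For (E), let $R'=[R,th]$ with $t\le1$, and let $R^+=R'+N$ be its projection. The same estimate, together with $\|N\|\le t$, gives $N=O(t^2)$. Choose $t_1\le1$ with $1/t_1=O(1)$ such that $\|N\|\le t/2$ for $t\le t_1$. For $t>t_1$, the triangle inequality gives $\|N\|\le t-t_1/2\le(1-t_1/2)t$. This is the first inequality in (E).

Since $N$ is normal at $R^+$, we have $N=\A^*(w)R^+$ with $w=O(t^2)$. Also $S=O(1)$, and $SR$ is tangent at $R$. Hence
\[
\<SR',N\>=\<SR,\A^*(w)R\>+t^2\<Sh,\A^*(w)h\>+O(t^4)=O(t^4).
\]
Now $X^+-X=t^2hh^\top+NR'^\top+R'N^\top+NN^\top=O(t^2)$. By \eqref{eq:slack}, $f(R^+)\le f(R)-\xi t^2+Kt^4$ with $K=O(1)$. So the accepted step has $t^2\ge\min\{1,\xi/(8K)\}$. As $\xi=O(1)$, the second inequality in (E) follows.
\end{proof}

\section{Rank growth for linear SDP problems}\label{sec:lin}
In this section $\phi(X)=\<C,X\>$. We fix a starting point $v\in\Omega_1$ and a matrix $\bar X\in\F$ of rank $r^*\ge1$. Let $\bar P$ be the orthogonal projector onto $\ker\bar X$. Besides Assumption~\ref{ass:licq}, we assume the following throughout.

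\begin{assumption}\label{ass:face}
We have $\|\bar Pv\|\ge1/\chi$, and the positive eigenvalues of $\bar X$ are at least $1/\chi$. There is a subspace $V$ of dimension $d\ge r^*+2$, containing $v$ and the range of $\bar X$, such that
\begin{equation}\label{eq:face}
{\rm dist}\big(Y,\R(\bar X-vv^\top)\big)\le\chi\|\A(Y)\|\qquad\forall\,Y\in\S(V).
\end{equation}
\end{assumption}

The matrix $\bar X-vv^\top$ always lies in $\ker\A$. Condition \eqref{eq:face} holds for some $\chi$ exactly when this matrix spans $\ker\A\cap\S(V)$. It is a maximal rank condition, and it requires $d(d+1)/2\le m+1$.

\subsection{A model problem}
Put $p:=d-r^*-1$. Let $W=[W_1,W_2]$ be an orthonormal basis of $V\cap v^\perp$, where the $p$ columns of $W_1$ are also orthogonal to the range of $\bar X$. Define matrices in $\S^{d-1}$ by
\[
D:=\DD(I_p,0),\qquad E:=W^\top\bar XW/\|W^\top\bar XW\|=\DD(0,E_2).
\]
A unit vector $x$ in the range of $\bar X$ satisfies $\|W_2^\top x\|=\sin\angle(x,v)\ge\chi^{-2}$. Hence $1/\|W^\top\bar XW\|=O(1)$, $E_2\succ0$ and $E_2^{-1}=O(1)$.

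Let $\mathcal P(Z):=Z-\<E,Z\>E$. Our model problem is to minimize $\|\mathcal P(Z)-D\|^2$ over matrices $Z\succeq0$ of bounded rank. The direction $E$, which leads to $\bar X$, is free of charge but uses up rank.

\begin{lemma}\label{lem:model}
Let $Z\succeq0$ have rank at most $j\le p$, and put $G:=\mathcal P(Z)-D$. Then $\|G\|^2\ge p-j$. If $\|G\|^2<p-j+1$, then:
\begin{itemize}
\item[(i)] $\Tr(Z)\le2(d-1)$.
\item[(ii)] If $\|GZ\|\le\omega\le1$, then $G=-\Pi+O(\omega^{1/4})$ for an orthogonal projector $\Pi\preceq D$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s:=\<E,Z\>\ge0$ and $F:=D+sE$, so that $G=Z-F$. The matrix $F$ has at least $p$ eigenvalues that are at least one. The Eckart--Young theorem gives $\|G\|^2\ge p-j$.

If $s\ge\sqrt{r^*}$, then $F$ has at least $p+1$ such eigenvalues, and $\|G\|^2\ge p-j+1$. Thus in (i) we have $s<\sqrt{r^*}$, and so $\Tr(F)\le d-1$. Also $\Tr(G)\le\sqrt{(d-1)(p+1)}\le d-1$. This proves (i).

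For (ii), put $N:=-G$. Suppose $Nx=-\nu x$ with $\nu>0$ and $\|x\|=1$. Then $x^\top Zx=x^\top Fx+\nu\ge\nu$, so $\omega\ge|x^\top NZx|\ge\nu^2$. Hence $N+\sqrt\omega I\succeq0$. Since $\<E,N\>=0$ and $E_2^{-1}=O(1)$, the blocks of $N$ satisfy $N_{22}=O(\omega^{1/2})$ and then $N_{12}=O(\omega^{1/4})$. The leading block of $NZ$ is $N_{11}(I-N_{11})-N_{12}N_{21}$. Therefore every eigenvalue of $N_{11}$ is within $O(\omega^{1/2})$ of $0$ or $1$.
\end{proof}

\subsection{Construction of the cost matrix}
Define $\B z:=\A(vz^\top+zv^\top)$, so that $\B^\top w=2\A^*(w)v$. By Assumption~\ref{ass:licq}, $\B$ is surjective and its pseudoinverse is $O(1)$.

We claim that $z=O(\|\B z\|)$ for $z\in V$. By \eqref{eq:face}, $vz^\top+zv^\top=a(\bar X-vv^\top)+O(\|\B z\|)$ for some $a$. Multiplication by $W^\top$ and $W$ gives $a=O(\|\B z\|)$, and the claim follows.

Consequently $\B$ has a right inverse $\J=O(1)$ with $\J\B z=z$ for $z\in V$. To obtain it, invert $\B|_V$ on $\B(V)$ and use the pseudoinverse on $\B(V)^\perp$.

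Let $\Gamma$ be the orthogonal projector of $\R^m$ onto $\A(\S(V))$. By \eqref{eq:face}, there is a linear map $\K=O(1)$ with $\K=\K\Gamma$ and
\begin{equation}\label{eq:K}
\K\A(Y)=\mathcal P(W^\top YW)\qquad\forall\,Y\in\S(V).
\end{equation}
Define $M:\R^n\to\S^{d-1}\times\R^n$ by
\[
Mz:=(M_1z,M_2z),\qquad M_1:=\K\B,\qquad M_2:=I-\J\Gamma\B .
\]
We regard $M$ as a matrix with $n$ columns. The definitions give $Mz=0$ for $z\in V$, and
\begin{equation}\label{eq:M2}
\B M_2=(I-\Gamma)\B,\qquad M_1M_2=0,\qquad M_2^2=M_2.
\end{equation}

Let $P$ be the orthogonal projector onto $V^\perp$. Then
\begin{equation}\label{eq:Mlow}
Pz=O(\|Mz\|)\qquad\forall\,z\in\R^n.
\end{equation}
Indeed, write $\Gamma\B z=\A(Y)$ with $Y\in\S(V)$. By \eqref{eq:K}, adding a multiple of $\bar X-vv^\top$ to $Y$ achieves $W^\top YW=M_1z$. Then $Y=vx^\top+xv^\top+W(M_1z)W^\top$ for some $x\in V$. It follows that $z-x=M_2z+\J\A(W(M_1z)W^\top)$, which proves \eqref{eq:Mlow}. In particular, $Q:=M^\top M$ has kernel $V$ and $Pz=O(\|Qz\|)$.

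Let $\delta:=\chi^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. None of the exponents hidden in $O(\cdot)$ will depend on $c_0$. Put $u:=\bar Pv/\|\bar Pv\|^2$, so that $u^\top v=1$ and $\bar Xu=0$. Define
\[
M_\delta z:=Mz+\delta(u^\top z)(D,0),\qquad C_0:=M_\delta^\top M_\delta+\delta^3\bar P.
\]
Note that $C_0\bar X=0$. In the next four lemmas, $C$ is any symmetric matrix with $\|C-C_0\|\le\delta^9$.

\begin{lemma}\label{lem:sol}
Problem (SDP) has a unique solution. It has rank $r^*$ and is strictly complementary.
\end{lemma}

\begin{proof}
Let $X=RR^\top$ be a solution. Comparison with $\bar X$ gives $\<C_0,X\>=O(\delta^9)$. Hence $\bar PR=O(\delta^3)$ and $CR=O(\delta^4)$. By Assumption~\ref{ass:licq}, $y=O(\delta^4)$. Thus $S=C_0+O(\delta^4)$ has at least $n-r^*$ positive eigenvalues.

The matrix $Y:=(I-\bar P)X(I-\bar P)-\bar X$ lies in $\S(V)$ and equals $X-\bar X+O(\delta^3)$. By \eqref{eq:face}, $Y=a(\bar X-vv^\top)+O(\delta^3)$ for some $a$. Since $u^\top Yu=0$, we get $a=O(\delta^3)$. So $X=\bar X+O(\delta^3)$ has rank at least $r^*$. As $SX=0$, the two ranks are exactly $r^*$ and $n-r^*$.

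Every solution is complementary to this $S$, so every solution has range $\ker S$. If there were two solutions, the line through them would leave the compact set $\F$ at a solution of smaller rank. This is impossible.
\end{proof}

\subsection{A barrier at every rank}
We measure the distance of a factor from the starting point by
\[
\rho(R):=\min_{\|q\|=1}\|R-vq^\top\|=\big(\|R\|^2+\|v\|^2-2\|R^\top v\|\big)^{1/2}.
\]
This function is $1$-Lipschitz. It is unchanged by orthogonal transformations on the right and by appending zero columns. After such a transformation, a factor with $j+1$ columns has the form
\[
R=[v+\Delta,\,U],\qquad U^\top v=0,\qquad \rho(R)^2=\|\Delta\|^2+\|U\|^2.
\]
We associate with it the matrices $Z:=\delta^{-1}W^\top UU^\top W$, of rank at most $j$, and $G:=\mathcal P(Z)-D$.

In the hypothesis $\rho(R)=O(\sqrt\delta)$ below, any fixed exponent is allowed once $c_0$ is large enough. We will use only a bounded number of exponents, the same for all $j$.

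\begin{lemma}\label{lem:exp}
Let $R$ be a factor with $f(R)\le(p+1)\delta^2$. Then
\begin{equation}\label{eq:global}
PR=O(\delta),\quad SR=O(\delta),\quad y=O(\delta),\quad S=Q+O(\delta),\quad W_1^\top R=O(\sqrt\delta).
\end{equation}
If also $\rho(R)=O(\sqrt\delta)$, then $\Delta=O(\delta)$ and
\begin{align}
\B\Delta&=-\delta\A(WZW^\top)+O(\delta^{3/2}),\label{eq:BD}\\
M_\delta(v+\Delta)&=(-\delta G,\,M_2\Delta)+O(\delta^{3/2}),\label{eq:col}\\
f(R)&=\delta^2\|G\|^2+\|M_2\Delta\|^2+\|MU\|^2+O(\delta^{5/2}).\label{eq:f}
\end{align}
\end{lemma}

\begin{proof}
We have $f(R)=\|M_\delta R\|^2+O(\delta^3)$. Thus $M_\delta R$, $MR$ and $CR$ are $O(\delta)$, and \eqref{eq:Mlow} gives $PR=O(\delta)$. The matrices $SR$ and $\A^*(y)R$ are the tangential and normal parts of $CR$. This gives the bounds on $SR$, $y$ and $S$.

The matrix $Y=(I-P)X(I-P)-vv^\top$ lies in $\S(V)$ and has $\A(Y)=O(\delta)$. By \eqref{eq:K}, $\|W_1^\top R\|^2=\<D,\K\A(Y)\>=O(\delta)$. This completes \eqref{eq:global}.

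Now suppose $\rho(R)=O(\sqrt\delta)$. Feasibility gives
\[
\B\Delta=-\A(\Delta\Delta^\top+UU^\top)=O(\delta).
\]
Since $P\Delta=O(\delta)$ and $(I-P)\Delta=\J\B(I-P)\Delta$, we get $\Delta=O(\delta)$. Next, $U=WW^\top U+PU$ implies $UU^\top=\delta WZW^\top+O(\delta^{3/2})$. This proves \eqref{eq:BD}.

Applying $\K$ gives $M_1\Delta=-\delta\mathcal P(Z)+O(\delta^{3/2})$, and \eqref{eq:col} follows. Together with $M_\delta U=MU+O(\delta^{3/2})$, it yields \eqref{eq:f}.
\end{proof}

Put $N_0:=\|C_0\|+1=O(1)$ and $\gamma:=1/(4\chi N_0)$. For $0\le j\le p$, define
\[
\T_j:=\big\{R\in\Omega_{j+1}:\ \rho(R)^2\le2d\delta,\ \ f(R)\le(p-j+1-\gamma)\delta^2\big\}.
\]
The next lemma shows that $\T_j$ is separated from the rest of its sublevel set.

\begin{lemma}\label{lem:trap}
Let $0\le j\le p$, and let $R$ be a factor with at most $j+1$ columns. Suppose that $\rho(R)=O(\sqrt\delta)$ and $f(R)\le(p-j+1-\gamma/2)\delta^2$. Then $R$ has rank $j+1$, $\rho(R)^2\le2d\delta$, and
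\begin{equation}\label{eq:G}
p-j\le\|G\|^2\le p-j+1-\gamma/4.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:G} follows from Lemma~\ref{lem:model} and \eqref{eq:f}. Because $U^\top v=0$ and $v^\top(v+\Delta)\ne0$, we have ${\rm rank}(R)=1+{\rm rank}(U)$. If $Z$ had rank less than $j$, Lemma~\ref{lem:model} would give $\|G\|^2\ge p-j+1$. So $R$ has rank $j+1$. Finally, Lemma~\ref{lem:model}(i) gives
\[
\rho(R)^2=\|\Delta\|^2+\|PU\|^2+\delta\Tr(Z)\le O(\delta^2)+2(d-1)\delta\le2d\delta.\qedhere
\]
\end{proof}

\subsection{Escaping into the next barrier}
We now show that the escape direction lies almost in the range of $W_1$. It is therefore almost orthogonal to the range of the solution.

\begin{lemma}\label{lem:esc}
Let $j<p$, $R\in\T_j$ and $\|SR\|\le\delta^2$. Let $h$ be a unit vector with $Sh=-\xi h$. Then
\[
f(R)=\big(p-j+O(\delta^{1/8})\big)\delta^2,\qquad \xi\ge\delta,\qquad \|W_1^\top h\|\ge1-O(\delta^{1/8}).
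\]
\end{lemma}

\begin{proof}
From $SU=O(\delta^2)$ and $S=Q+O(\delta)$ we get $QU=O(\delta^{3/2})$. Hence $PU$ and $MU$ are $O(\delta^{3/2})$.

The first column of $SR$ gives $\frac12\B^\top y=M^\top M_\delta(v+\Delta)+O(\delta^2)$. By \eqref{eq:col}, for every $z\in\R^n$,
\begin{equation}\label{eq:test}
\tfrac12\<y,\B z\>=-\delta\<G,M_1z\>+\<M_2\Delta,M_2z\>+O(\delta^{3/2}\|z\|).
\end{equation}

First take $z=M_2\Delta=O(\delta)$. By \eqref{eq:M2} and \eqref{eq:BD}, we have $\B z=O(\delta^{3/2})$, $M_1z=0$ and $M_2z=z$. Thus $\|M_2\Delta\|^2=O(\delta^{5/2})$, and \eqref{eq:f} becomes
\begin{equation}\label{eq:fcrit}
f(R)=\delta^2\|G\|^2+O(\delta^{5/2}).
\end{equation}

Next take $z=\J\A(Y)$ with $Y\in\S(V)$ and $\|Y\|\le1$. Then $\B z=\A(Y)$, $M_2z=0$ and $M_1z=\mathcal P(W^\top YW)$. Since $\<G,E\>=0$ and $\<C,Y\>=O(\delta^2)$, equation \eqref{eq:test} gives
\begin{equation}\label{eq:SV}
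(I-P)S(I-P)=2\delta WGW^\top+O(\delta^{3/2}).
\end{equation}

We have $W^\top S=O(\delta)$, so
\[
O(\delta^2)=W^\top SU=(W^\top SW)W^\top U+W^\top SPU=2\delta\,GW^\top U+O(\delta^2).
\]
Hence $GW^\top U=O(\delta)$ and $GZ=O(\sqrt\delta)$. By Lemma~\ref{lem:model}(ii), $G=-\Pi+O(\delta^{1/8})$ for a projector $\Pi\preceq D$. Its rank $\|\Pi\|^2$ is an integer, so \eqref{eq:G} forces it to equal $p-j$. Now \eqref{eq:fcrit} gives the first assertion.

As $\Pi\ne0$, equation \eqref{eq:SV} gives $\xi\ge2\delta-O(\delta^{9/8})\ge\delta$. On the other hand, $S=Q+O(\delta)$ and $Q\succeq0$ imply $\xi=O(\delta)$. Thus $Qh=O(\delta)$, and so $Ph=O(\delta)$. Using \eqref{eq:SV} and $(I-P)S=O(\delta)$, we obtain
\[
\xi=-h^\top Sh=2\delta\|\Pi W^\top h\|^2+O(\delta^{9/8}).
\]
The last assertion follows because $\|\Pi W^\top h\|\le\|W_1^\top h\|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
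There is an absolute constant $c$ with the following property. Suppose Assumptions~\ref{ass:licq} and~\ref{ass:face} hold. Then $\{C\in\S^n:\|C\|\le1\}$ contains a ball of radius $\chi^{-c}$ such that, for every $C$ in this ball:
\begin{itemize}
\item[(i)] (SDP) has a unique solution, which has rank $r^*$ and is strictly complementary.
\item[(ii)] Consider any run from $v$ with $\beta,\Lambda\le\chi$ and $\epsilon_g,\epsilon_h,\epsilon_r\le\chi^{-c}$. Before it can stop, it must escape from a factor of each rank $1,2,\dots,d-r^*$. In particular, its search rank reaches $d-r^*+1$.
\end{itemize}
\end{theorem}

\begin{proof}
We take the ball of matrices $C/N_0$ with $\|C-C_0\|\le\delta^9$. Part (i) is Lemma~\ref{lem:sol}. A run for $C/N_0$ is a run for $C$ with $\Lambda$ and the tolerances multiplied by $N_0$. We may therefore work with $C$, with $\Lambda\le\chi N_0$ and with tolerances at most $\delta^9$.

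Since $f(v)=p\delta^2+O(\delta^3)$, the run starts in $\T_0$. Suppose that its current factor $R$ lies in $\T_j$.

\smallskip\noindent\emph{The run cannot stop.} We have $\|\bar PR\|\ge\|\bar Pv\|-\rho(R)\ge1/(2\chi)$. Hence
\[
\<C,X-\bar X\>\ge\delta^3/(4\chi^2)-O(\delta^9).
\]
At a stopping point, \eqref{eq:slack} would bound the left side by $\epsilon_g\|R\|+\epsilon_h\Tr(\bar X)=O(\delta^9)$.

\smallskip\noindent\emph{A descent step stays in $\T_j$.} If $\|R^+-R\|\le\beta\|\g f(R)\|$, then $R^+-R=O(\delta)$ by \eqref{eq:global}, and Lemma~\ref{lem:trap} applies to $R^+$. Along a path in the sublevel set, $\rho^2$ is continuous, and Lemma~\ref{lem:trap} excludes all values in $(2d\delta,3d\delta]$.

\smallskip\noindent\emph{No reduction is possible.} The discarded singular values have norm at most $\rho(R)$, because $vq^\top$ has rank one. Thus $\rho(R^+)\le(1+\beta)\rho(R)$ and $f(R^+)\le f(R)+\delta^9$. Lemma~\ref{lem:trap} would give ${\rm rank}(R^+)=j+1$, although $R^+$ has at most $j$ columns.

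\smallskip\noindent\emph{If $j<p$, an escape lands in $\T_{j+1}$.} By (E) and Lemma~\ref{lem:esc},
\[
f(R^+)\le\big(p-j+O(\delta^{1/8})-2\gamma\big)\delta^2\le(p-j-\gamma)\delta^2.
\]
The last column of $R^+$ is within $(1-1/\beta)t$ of $th$. Therefore
\[
\|W_1^\top R^+\|\ge t\big(1/\beta-O(\delta^{1/8})\big)\ge t/(2\chi).
\]
The estimates \eqref{eq:global} need no bound on $\rho$, so they apply to $R^+$ and give $t=O(\sqrt\delta)$. Hence $\rho(R^+)\le\rho(R)+2t=O(\sqrt\delta)$, and Lemma~\ref{lem:trap} shows that $R^+\in\T_{j+1}$.

\smallskip
A run that stops must therefore escape from each of $\T_0,\dots,\T_p$. The factors in $\T_j$ have rank $j+1$, and $p+1=d-r^*$.
\end{proof}

\subsection{The max-cut constraints}
We now verify Assumption~\ref{ass:face} for $\dd(X)=e$, with the largest possible $d$.

\begin{corollary}\label{cor:mc}
There is an absolute constant $c$ with the following property. Let $d$ be the largest integer with $d(d+1)/2\le n+1$, let $1\le r^*\le d-2$, and let $v\in\{\pm1\}^n$. Then $\{C\in\S^n:\|C\|\le1\}$ contains a ball of radius $n^{-c}$ on which
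\[
\min\{\<C,X\>:\ \dd(X)=e,\ X\in\S^n_+\}
\]
has a unique, strictly complementary solution of rank $r^*$. For these costs, the feasible method started at $v$, with gradient stepsizes at most $n$ and tolerances at most $n^{-c}$, passes through all search ranks $1,\dots,d-r^*+1$ before it stops.
\end{corollary}

\begin{proof}
After conjugation by $\DD(v)$, we may assume $v=e$. Assumption~\ref{ass:licq} holds because $\|\DD(w)R\|=\|w\|$ and $\|R\|^2=n$.

Consider the following vectors in $\R\times\R^{r^*}\times\R^p$, where $i,l$ range over $1,\dots,r^*$ and $a,a'$ over $1,\dots,p$:
\begin{gather*}
(1,\pm e_i,0),\qquad \big(1,(e_i+e_l)/\sqrt2,0\big)\ \ (i<l),\qquad (1,e_1,\pm e_a),\\
(1,-e_1,e_a),\qquad (1,e_i,e_a)\ \ (i\ge2),\qquad (1,e_1,e_a+e_{a'})\ \ (a<a').
\end{gather*}
There are $2r^*+\binom{r^*}2+p(r^*+2)+\binom p2=d(d+1)/2-1$ of them. Use them as the rows of $B=[e,\bar R,B_3]\in\R^{n\times d}$, repeating one row if necessary. The matrix $B$ has full column rank. Let $V$ be its range and put $\bar X:=\bar R\bar R^\top\in\F$. The rows $(1,\pm e_i,0)$ show that $\bar R^\top\bar R\succeq2I$ and $\|\bar Pe\|^2\ge2$.

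Every $Y\in\S(V)$ has the form $BHB^\top$. The entries of $\dd(Y)$ are the values of the quadratic form $H$ at the rows of $B$. The matrix $\bar X-ee^\top$ corresponds to $H=\DD(-1,I_{r^*},0)$. By adding a multiple of it, we make the first diagonal entry of $H$ zero.

Index the first coordinate by $0$. The six families, in order, then determine
\[
(H_{0i},H_{ii}),\quad H_{il},\quad (H_{aa},\,H_{0a}+H_{1a}),\quad H_{0a}-H_{1a},\quad H_{ia},\quad H_{aa'}.
\]
Each entry of $H$ is a combination of boundedly many values, with bounded coefficients. This proves \eqref{eq:face} with $\chi$ polynomial in $n$.

By Proposition~\ref{prop:run}, the constants $\beta$ and $\Lambda$ are polynomial in $n$, uniformly for $\|C\|\le1$. Enlarge $\chi$ to exceed them and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Let $\bar r$ be the largest integer with $\bar r(\bar r+1)/2\le n$. For almost every $C$, every stationary point on $\Omega_r$ with $r>\bar r$ is column rank deficient \cite{BVB}. Hence all stationary points have rank at most $\bar r$. A run from $v$ that has $\epsilon_g=0$ and discards zero singular values before each escape thus never exceeds search rank $\bar r+1$. Theorem~\ref{thm:main} covers such runs, and for $r^*=1$ it forces search rank $d\ge\bar r$. So the lower bound is optimal up to one column.
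\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} also applies to a run that starts anywhere in some $\T_j$. A minimizer of $f$ on $\T_j$ is a spurious local minimizer on $\Omega_{j+1}$, by Lemma~\ref{lem:trap}. The growth is therefore caused by local minima, and it is not an effect of stopping at saddle points.
\end{remark}

\section{Rank growth under quadratic growth}\label{sec:qg}
We return to a general convex $\phi$. Let $X^*=\sum_{i=1}^{r^*}\lambda_iu_iu_i^\top$ be a spectral decomposition of a solution, with $r^*\ge1$ and all $\lambda_i>0$.

\subsection{An upper bound on the number of escapes}
For $\nu>0$, define
\[
H_\nu(\xi):=\sum_{i=1}^{r^*}\lambda_i\max\{\xi-\nu\lambda_i,0\}.
\]
This function records which eigenvalues of $X^*$ can still contribute to the optimality gap.

\begin{lemma}\label{lem:gap}
Suppose $\|\g f(R)\|\le\epsilon_g$, $\xi\ge0$ and $\Tr(X),\Tr(X^*)\le T$. Then for every $\nu>0$,
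\[
\<S,X-X^*\>\le H_\nu(\xi)+\nu\|X-X^*\|^2+2\epsilon_g\sqrt{r^*T}.
\]
\end{lemma}

\begin{proof}
Put $\eta_i:=\|(X-X^*)u_i\|$ and $\pi_i:=\min\{1,\eta_i^2/\lambda_i^2\}$. We claim that
\begin{equation}\label{eq:each}
-\lambda_iu_i^\top Su_i\le\xi\lambda_i\pi_i+\epsilon_g\sqrt{2\lambda_i}.
\end{equation}
If $\eta_i\ge\lambda_i$, this follows from $S\succeq-\xi I$. Otherwise let $z:=u_i-Xu_i/\lambda_i$. Then $\|z\|^2=\pi_i\le1$ and
\[
\lambda_iu_i^\top Su_i=\lambda_iz^\top Sz+(u_i+z)^\top(SR)(R^\top u_i).
\]
Here $\|u_i+z\|\le2$, $\|SR\|\le\epsilon_g/2$ and $\|R^\top u_i\|^2\le\lambda_i+\eta_i\le2\lambda_i$. This proves \eqref{eq:each}.

Next,
\[
\xi\lambda_i\pi_i=\lambda_i(\xi-\nu\lambda_i)\pi_i+\nu\lambda_i^2\pi_i\le\lambda_i\max\{\xi-\nu\lambda_i,0\}+\nu\eta_i^2.
\]
Sum over $i$, using $\sum_i\eta_i^2\le\|X-X^*\|^2$ and $\sum_i\sqrt{\lambda_i}\le\sqrt{r^*T}$. Adding $\<S,X\>\le\epsilon_g\sqrt T/2$ completes the proof.
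\end{proof}

\begin{theorem}\label{thm:upper}
Consider a run from any starting point. Let $T$ bound the traces of $X^*$ and of all iterates $X$, and suppose that
\begin{equation}\label{eq:tol}
\max\big\{2\epsilon_g\sqrt{r^*T},\ \epsilon_r\big\}\le\epsilon_h^2/(20\Lambda).
\end{equation}
\begin{itemize}
\item[(i)] If $\phi(X)-\phi(X^*)\ge\frac\alpha2\|X-X^*\|^2$ on $\F$ with $\alpha>0$, the run has at most $22(\Lambda/\alpha)r^*$ escapes.
\item[(ii)] If $\phi$ is $\mu$-strongly convex on $\F$, it has at most $5(\Lambda/\mu)r^*$ escapes.
\end{itemize}
The search rank never exceeds its initial value by more than these numbers.
\end{theorem}

\begin{proof}
Let $g_l$ and $\xi_l$ be the optimality gap and the value of $\xi$ just before the $l$th escape. By (E), $g_l\ge\xi_l^2/(2\Lambda)>\epsilon_h^2/(2\Lambda)$. So \eqref{eq:tol} bounds the last term in Lemma~\ref{lem:gap} by $g_l/10$.

In case (i), convexity and \eqref{eq:slack} give $g_l\le\<S,X-X^*\>$. We take $\nu=9\alpha/40$ and $\vartheta=9/20$. In case (ii), we have $g_l+\frac\mu2\|X-X^*\|^2\le\<S,X-X^*\>$. We take $\nu=\mu/2$ and $\vartheta=9/10$. In both cases Lemma~\ref{lem:gap} yields
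\[
\vartheta g_l\le H_\nu(\xi_l).
\]

Consider the first $N$ escapes, and let $g_{N+1}\ge0$ be the gap just after the last of them. By (E) and \eqref{eq:tol},
\[
g_l-g_{l+1}\ge\xi_l^2/(2\Lambda)-\epsilon_r\ge9\xi_l^2/(20\Lambda).
\]
The function $H_\nu$ increases strictly from $0$ to $\infty$ on $[\nu\min_i\lambda_i,\infty)$. Let $\Xi$ be its inverse. Since $\Xi(s)\le\xi_l$ for $s\le\vartheta g_l$,
\[
\frac{9\vartheta N}{20\Lambda}\le\sum_{l=1}^N\int_{\vartheta g_{l+1}}^{\vartheta g_l}\frac{{\rm d}s}{\Xi(s)^2}
\le\int_0^\infty\frac{{\rm d}s}{\Xi(s)^2}
=\sum_{i=1}^{r^*}\lambda_i\int_{\nu\lambda_i}^\infty\frac{{\rm d}\xi}{\xi^2}=\frac{r^*}{\nu}.
\]
The resulting constants are $16000/729<22$ and $400/81<5$.
\end{proof}

\begin{remark}\label{rem:unc}
Each eigenvalue of $X^*$ contributes the same amount to the last integral. For this reason the bound depends neither on the spectrum of $X^*$ nor on the initial gap.

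If there are no affine constraints and $\nabla\phi$ is $L$-Lipschitz, then $f([R,th])\le f(R)-\xi t^2+Lt^4/2$. Exact line search, or the choice $t^2=\xi/L$, therefore gives $\Lambda=L$. Part (ii) then allows at most $5\kappa r^*$ escapes, where $\kappa=L/\mu$.
\end{remark}

\subsection{A matching example}
The Hessian below is a rank-one perturbation of the identity, a form already used for landscape counterexamples at a fixed rank; see \cite{MZ} and the related examples in \cite{RZ}. We grade its coefficients so that the method meets a local minimizer at every rank in turn.

\begin{theorem}\label{thm:quad}
Let $p\ge r^*\ge1$ and $n=p+r^*$, and suppose there are no affine constraints. There is a strongly convex quadratic $\phi$ with
\[
\kappa\le\big(\sqrt{p/r^*}+2\big)^2,
\]
whose minimizer has rank $r^*$, and a starting point in $\Omega_1$ with the following property. Fix $\Lambda$, and let the tolerances be sufficiently small. Consider a run that uses gradient steps with arbitrary stepsizes, escapes $R^+=[R,th]$, and reductions by truncation. Before it can stop, it makes at least $p$ escapes and reaches a factor of rank $p+1$.
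\end{theorem}

\begin{proof}
Write $k:=r^*$, $s:=\sqrt{p/k}\ge1$ and $c:=1+ks$. Define
\[
\tau_j:=\frac{(c-1)k^2}{c(c+j)}\quad(0\le j\le p),\qquad a_j:=\sqrt{\tau_{j-1}-\tau_j}\quad(1\le j\le p).
\]
Then $a_1>\dots>a_p>0$. For $j<p$,
\begin{equation}\label{eq:greedy}
\frac{k^2a_{j+1}^2}{\tau_j^2}=\frac{c(c+j)}{(c-1)(c+j+1)}>1.
\end{equation}
Put $F_\theta:=\DD(\theta a_1,\dots,\theta a_p,(1-\theta)I_k)$ and
\[
\phi(X):=\tfrac12\min_{\theta\in\R}\big\{\|X-F_\theta\|^2+\tau_p\theta^2\big\}.
\]
This is a quadratic function with minimizer $X^*=F_0$. Its gradient is $X-F_{\theta(X)}$, where $\theta(X)$ attains the minimum. Its Hessian is the identity, except along $F_1-F_0$, where the eigenvalue is $\tau_p/(k+\tau_0)$. Hence
\[
\kappa=\frac{c+p}k\Big(\frac c{c-1}+\frac kc\Big)\le(s^2+s+1)(1+2/s)\le(s+2)^2.
\]

On matrices supported in the leading $j\times j$ block, the minimum of $\phi$ is
\[
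m_j:=\tfrac12\min_\theta\{k(1-\theta)^2+\tau_j\theta^2\}.
\]
It is attained at $\theta_j=k/(k+\tau_j)$ and $X_j=\theta_j\DD(a_1,\dots,a_j,0)$. We have $m_0>\dots>m_p$. By the Eckart--Young theorem, a matrix supported in this block and of rank less than $j$ satisfies
\begin{equation}\label{eq:drop}
\phi(X)\ge m_{j-1}.
\end{equation}

The gradient at $X_j$ is diagonal. Its entries are $0$ in positions $l\le j$, $-\theta_ja_l$ in positions $j<l\le p$, and $-\theta_j\tau_j/k$ in the last $k$ positions. Denote the smallest entry by $-\xi_j<0$. For $j<p$, inequality \eqref{eq:greedy} shows that it occurs only in position $j+1$.

Choose $\gamma>0$ smaller than $m_0-m_1$ and than all $\xi_j^2/(2\Lambda)$. Let $\mathcal D_j$ be the compact set of diagonal matrices $X\succeq0$ that are supported in the leading $j\times j$ block and satisfy $\phi(X)\le m_{j-1}-\gamma$. We start from a one-column factor of $X_1\in\mathcal D_1$.

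Suppose that the current factor has $j$ columns and $X\in\mathcal D_j$. A gradient step multiplies $R$ on the left by a diagonal matrix and does not increase $f$, so it stays in $\mathcal D_j$. If $\epsilon_r<\gamma$, then \eqref{eq:drop} excludes every reduction.

By \eqref{eq:drop}, all members of $\mathcal D_j$ have rank $j$. Therefore the continuous function $\|\g f\|^2=4\<\nabla\phi(X)^2,X\>$ vanishes on $\mathcal D_j$ only at $X_j$. For small $\epsilon_g$, the test $\|\g f\|\le\epsilon_g$ thus holds only close to $X_j$. There $\xi$ is close to $\xi_j$, so the run cannot stop if $\epsilon_h$ is small.

For $j<p$, the gradient at the escape point is diagonal with a unique smallest entry, so $h=\pm e_{j+1}$. By the choice of $\gamma$, the escape lands in $\mathcal D_{j+1}$. For $j=p$, the vector $h$ is supported on the last $k$ coordinates, and the rank becomes $p+1$.
\end{proof}

\begin{remark}
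In the setting of Remark~\ref{rem:unc}, let $\kappa\ge9$, let $n$ be unrestricted, and take small tolerances satisfying \eqref{eq:tol}. Theorems~\ref{thm:upper} and~\ref{thm:quad} place the worst-case number of escapes between $\lfloor(\sqrt\kappa-2)^2r^*\rfloor$ and $5\kappa r^*$. For $r^*=1$, the rank can grow from $1$ to $n$ with $\kappa\le(\sqrt{n-1}+2)^2$. It cannot do so if $\kappa<(n-1)/5$.
\end{remark}

\section{Conclusion}\label{sec:conc}
We have shown that the search rank of a rank-adaptive feasible method cannot be bounded by any function of the solution rank alone. For max-cut constraints it can reach the Barvinok--Pataki bound on an open set of costs, and for a strongly convex quadratic objective it can reach $n$. Under quadratic growth and with accurate inner solves, its worst-case growth is proportional to the solution rank times a condition number.

Our lower bounds concern prescribed starting points, monotone descent steps and one new column per escape. They do not cover random initialization, block escapes, or the non-monotone line search used in the implementation of \cite{TT}.

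\end{document}
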